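\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cat}{\mathscr{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Stask}{S_{\mathrm{task}}}
\newcommand{\Sg}{S_{\mathrm{greedy}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}

\title{Redundant displays and the limits of\\ trust-based user-interface design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vinod et al.\ design the user-interface of an $n$-state LTI plant by selecting
the fewest sensors that meet situation awareness and trust constraints. For a
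user with no trust in the automation, their greedy algorithm has approximation
ratio $1+\ln n$. We determine how far this can be improved in terms of the
\emph{redundancy} of an interface, which is its number of displays minus the
rank of its transfer matrix. We find the exact worst case of the greedy
algorithm, over instances and tie-breaking rules, for every size, redundancy and
largest relative degree of an optimal no-trust interface. In particular, the
algorithm is optimal under no trust whenever $m$ displays and their unforced
derivatives determine the state of an $m$-input plant. When $m+1$ displays
suffice, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln n$ unless
$\mathrm{P}=\mathrm{NP}$, even on linearized swing networks with phase sensors.
Under moderate trust, if the task and some optimal interface have no redundancy,
the best polynomial-time ratio is $2$ unless $\mathrm{P}=\mathrm{NP}$. Applied
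to the greedy run reported for the IEEE 118-bus grid, our bound shows that its
28-display interface is optimal.
\end{abstract}

\noindent\textbf{Keywords:} User-interface design, sensor selection, right
invertibility, greedy algorithms, hardness of approximation

\section{Introduction}

\emph{Trackability}, the ability of the automation to drive every displayed
signal along a reference chosen by the user, limits the size of a
user-interface. A plant with $m$ inputs can make at most $m$ signals follow
independent references \cite{BM65}. Situation awareness pulls the other way,
since a user who distrusts the automation must be shown enough to reconstruct
much of the state. Vinod, Thorpe, Olaniyi, Summers and Oishi \cite{Vinod} turned
this second requirement into a sensor selection problem. They proved that their
measure of information is submodular, and obtained a logarithmic guarantee for
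greedy selection. Their power grid study suggests that the guarantee misses
something. With $27$ generators in service and a fully distrustful user, the
greedy interface has $28$ displays, yet it is certified only to within a factor
of $4.99$.

The logarithm comes from the general theory of covering. Wolsey's theorem
\cite{Wolsey} gives the ratio $1+\ln r$ when all relative degrees are at most
$r$, and Slav\'ik \cite{Slavik} gave a tight analysis of greedy set cover.
Nearly matching hardness results are known for set cover
\cite{DS,Moshkovitz,Trevisan}. None of these bounds involves the inputs of a
plant. Hence they do not distinguish interfaces that are nearly trackable from
those that are far from it.

The closest work in control is that of Olshevsky \cite{Olshevsky}. He encoded
hitting sets in the supports of eigenvectors, and proved that minimal
controllability, and so minimal observability, is NP-hard to approximate within
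$c\log n$ for some $c>0$, even for symmetric matrices. Later developments
\cite{Pequito} are surveyed in \cite{Survey}. Hardness is also known for
reaching a single state \cite{Jadbabaie}, and for meeting a bound on the
structural observability index \cite{Dey}. Read as sensor selection problems,
these have no unknown input. In the model of \cite{Vinod}, the input decides how
often each display may be differentiated, and we show that this leads to a sharp
threshold at the number of inputs.

We measure the distance from trackability by the redundancy of an interface, the
number of displays beyond those that can be commanded independently.
\emph{Our main contributions are: 1) the exact worst case of the greedy
algorithm under no trust, as a function of redundancy, which shows that it is
optimal at redundancy zero; 2) a proof that at redundancy one, no
polynomial-time algorithm improves the leading term $\ln n$, even on swing
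networks, unless $\mathrm{P}=\mathrm{NP}$; and 3) tight bounds, under the same
hypothesis, for high trust when the task has redundancy at most one, and for
moderate trust when the task and an optimal interface have redundancy zero.}
The first result combines the usual covering recursion with the exchange
argument for greedy matroid optimization \cite{Edmonds}. The second builds on
Olshevsky's encoding. Its new step is to make all the encoded modes visible
through the single combination of $m+1$ displays that the inputs do not affect.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:greedy} analyzes
design under no trust, and Section~\ref{sec:swing} proves the lower bound for
swing networks. Section~\ref{sec:task} treats high and moderate trust.
Section~\ref{sec:app} returns to the 118-bus grid, and Section~\ref{sec:conc}
concludes. The hardness results that we quote are stated in
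Appendix~\ref{app:facts}.

\section{Preliminaries and problem statement}\label{sec:prelim}

We write $[j]=\{1,\dots,j\}$, $e_i$ for a coordinate vector, and $\one$ for an
all-ones vector. Consider the plant
\begin{equation}
  \dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,\quad \operatorname{rank}B=m .
\end{equation}
A \emph{sensor} is a row vector $s$, which we identify with the signal $sx$. Its
relative degree $\gamma(s)$ is the least $j\ge1$ with $sA^{j-1}B\neq0$. We are
given a finite catalog $\Cat$ of sensors of finite relative degree, and an
\emph{interface} is a subset $S\subseteq\Cat$ to be displayed. All data are
rational, and $m$ is part of the input.

\begin{defn}[\textbf{User information index} \cite{Vinod}]
For $S\subseteq\Cat$, let
\[
  \T(S)=\spn\{sA^j: s\in S,\ 0\le j<\gamma(s)\},\qquad \Gamma(S)=\dim\T(S).
\]
\end{defn}

The function $\Gamma$ is monotone and submodular \cite[Prop.~3]{Vinod}. Given
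task sensors $\Stask\subseteq\Cat$ and a trust parameter $k\in[\Gamma(\Cat)]$,
the design problem of \cite{Vinod} is
\begin{subequations}\label{eq:design}
\begin{align}
  \underset{S\subseteq\Cat}{\text{minimize}}\quad & |S|\\
  \text{subject to}\quad & \T(\Stask)\subseteq\T(S)
     && \text{(situation awareness)}\label{eq:aware}\\
  & \Gamma(S)\ge k && \text{(trust)}.\label{eq:trust}
\end{align}
\end{subequations}
We denote its value by $\OPT$. Under \emph{high trust}, $k\le\Gamma(\Stask)$,
and \eqref{eq:aware} implies \eqref{eq:trust}. Under \emph{no trust},
$k=\Gamma(\Cat)$, and \eqref{eq:trust} implies \eqref{eq:aware}, so the task is
irrelevant. The range $\Gamma(\Stask)<k<\Gamma(\Cat)$ is \emph{moderate trust}.

The \emph{greedy algorithm} \cite[Alg.~4]{Vinod} starts from the empty set and
adds a sensor with the largest increase in $\Gamma$ until \eqref{eq:trust}
holds. Ties are broken arbitrarily. We denote its output by $\Sg$.

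\begin{defn}[\textbf{Redundancy}]
For a row vector $c$, let $G_c(z)=c(zI-A)^{-1}B$. Let $\rho(S)$ be the rank of
the rows $G_s$, $s\in S$, over the field $\R(z)$. The \emph{redundancy} of $S$
is $\nu(S)=|S|-\rho(S)$. We call $S$ \emph{trackable} if $\nu(S)=0$.
\end{defn}

Thus $S$ is trackable exactly when its transfer matrix is right invertible,
which is the classical criterion for reproducing smooth references \cite{BM65}.
Reference tracking is postulated in \cite[Assumption~2]{Vinod}, but it is not a
constraint of \eqref{eq:design}, and we do not add it as one.

\medskip\noindent
\emph{Illustrative example:} Two vehicles obey $y_1^{(3)}=u_1$ and
$y_2^{(3)}=u_2$, and $g=y_1-y_2$ is the gap between them. Let
$\Stask=\{\ddot g,\ \ddot g+\dot g,\ \ddot g+g\}$ and
$\Cat=\Stask\cup\{y_1,y_2\}$. The task sensors have relative degree one,
$\T(\Stask)=\spn\{g,\dot g,\ddot g\}$, and $\nu(\Stask)=2$. The interface
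$\{y_1,y_2\}$ is trackable and has $\Gamma=6=n$. No single sensor satisfies
\eqref{eq:aware}, so this interface is optimal at every trust level.
\hfill$\square$

\medskip
In this example, $\T(\{y_1\})$ and $\T(\{y_2\})$ each meet $\T(\Stask)$ only in
$0$. Theorem~1 of \cite{Vinod} asserts that such sensors never help to satisfy
\eqref{eq:aware}, so the example contradicts it. We use neither that theorem nor
the high- and moderate-trust guarantees derived from it. The no-trust guarantee
of \cite{Vinod} is unaffected.

An algorithm has \emph{ratio} $\alpha$ on a class of instances if, on each of
them, it returns a feasible interface of size at most $\alpha\,\OPT$. It need
not recognize the class. In reductions, we stop it at its time bound and discard
infeasible outputs.

\begin{prob}
Find the exact worst case of the greedy algorithm under no trust, given the
size, redundancy and largest relative degree of an optimal interface.
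\end{prob}

\begin{prob}
At each trust level, find the best guarantee that a polynomial-time algorithm
can give when redundancy is small.
\end{prob}

\section{User-interface design under no trust}\label{sec:greedy}

\subsection{User information via transfer functions}

Part (a) of the next lemma is familiar for outputs that have a vector relative
degree \cite[Ch.~5]{Isidori}. We need it for an arbitrary set $S$.

\begin{lem}\label{lem:transfer}
Let $P,S\subseteq\Cat$ and $s\in\Cat$.
\begin{enumerate}
\item[(a)] If $G_s$ is not in the $\R(z)$-span of $\{G_{s'}:s'\in S\}$, then
  $\Gamma(S\cup\{s\})=\Gamma(S)+\gamma(s)$.
\item[(b)] If $\T(P)\subseteq\T(S)$, then $\rho(P)\le\rho(S)$.
\item[(c)] If $\Gamma(S)=n$, then $\rho(S)=m$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $c\mapsto G_c$ is linear, and $G_{cA}=zG_c-cB$. Hence
\begin{equation}\label{eq:shift}
  G_{sf(A)}=f(z)\,G_s\qquad\text{for every polynomial $f$ with }
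  \deg f<\gamma(s).
\end{equation}
So $G_c$ lies in the $\R(z)$-span of $\{G_{s'}:s'\in S\}$ for every
$c\in\T(S)$. This proves (b). It also proves (c), because $(zI-A)^{-1}B$ has
rank $m$. Under the hypothesis of (a), it shows that $sf(A)\notin\T(S)$ for
every nonzero $f$ of degree less than $\gamma(s)$. Thus
$s,sA,\dots,sA^{\gamma(s)-1}$ are independent modulo $\T(S)$.
\end{proof}

Our lower bounds in this section use one family of plants. Given $m,r\ge1$, a
finite set $U$, and numbers $\lambda_a$ ($a\in U$) and $\delta$, let
\begin{equation}\label{eq:family}
  y^{(r)}=u\in\R^m,\qquad \dot\eta_a=\lambda_a\eta_a+\delta y_1\quad(a\in U).
\end{equation}
Here $n=mr+|U|$. For $v\in\R^m\setminus\{0\}$ and $X\subseteq U$, define the
sensor $s(v,X)=v^\top y+\sum_{a\in X}\eta_a$. For $0\le j\le r$, its $j$th
derivative is
\begin{equation}\label{eq:deriv}
  v^\top y^{(j)}+\sum_{a\in X}\Big(\lambda_a^j\eta_a
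  +\delta\sum_{i=0}^{j-1}\lambda_a^{j-1-i}y_1^{(i)}\Big),
\end{equation}
so its relative degree is $r$.

\begin{lem}\label{lem:family}
Let the $\lambda_a$ be distinct, and let $S$ be a subset of a finite catalog of
sensors $s(v,X)$.
\begin{enumerate}
\item[(a)] If $\delta\ne0$, then \eqref{eq:family} is controllable.
\item[(b)] If $\Gamma(S)=n$, then the sets $X$ that occur in $S$ cover $U$.
\item[(c)] If $S$ contains $s(e_i,\emptyset)$ for all $i\in[m]$, and each set
  $X$ that occurs in $S$ has $|X|\le r$, then $\Gamma(S)=mr+|\bigcup X|$.
\item[(d)] If the $\lambda_a$ and the vectors $v$ are integral, we can compute
  a rational $\delta_0>0$ in polynomial time such that every $S$ with
  $\Gamma(S)=n$ at $\delta=0$ also has $\Gamma(S)=n$ at $\delta=\delta_0$.
\end{enumerate}
\end{lem}

Appendix~\ref{app:family} contains the proof.

\subsection{The exact worst case of the greedy algorithm}

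For integers $p\ge1$ and $D\ge0$, define
\[
  \tau_p(0)=0,\qquad \tau_p(D)=1+\tau_p\big(D-\lceil D/p\rceil\big)\quad(D\ge1).
\]
Since $D-\lceil D/p\rceil$ is nondecreasing in $D$, so is $\tau_p$. Each step
lowers $D$ by at least one and multiplies it by at most $1-1/p$. Therefore
\begin{equation}\label{eq:tau}
  \tau_p(D)\le D,\qquad\text{and}\qquad
  \tau_p(D)\le p+\lceil p\ln(D/p)\rceil\quad\text{for } D\ge p .
\end{equation}

\begin{thm}[\textbf{Exact greedy bound}]\label{thm:greedy}
Let $p>\nu\ge0$ and $r\ge1$ be integers.
\begin{enumerate}
\item[(a)] Suppose that some $P\subseteq\Cat$ with $\Gamma(P)\ge k$ has size
  $p$, redundancy $\nu$, and relative degrees at most $r$. Then every run of the
  greedy algorithm satisfies
  \begin{equation}\label{eq:main}
    |\Sg|\le p-\nu+\tau_p(\nu r).
  \end{equation}
\item[(b)] There is a no-trust instance, with a controllable plant and all
  relative degrees equal to $r$, in which an optimal interface has size $p$ and
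  redundancy $\nu$, and some run attains equality in \eqref{eq:main}.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Choose $b_1,\dots,b_{p-\nu}\in P$ with independent transfer rows, ordered
so that $\gamma(b_1)\ge\dots\ge\gamma(b_{p-\nu})$. Before step $i\le p-\nu$,
the algorithm holds $i-1$ sensors. So some $G_{b_j}$ with $j\le i$ is outside
the span of their transfer rows. By Lemma~\ref{lem:transfer}(a), step $i$ gains
at least $\gamma(b_j)\ge\gamma(b_i)$. Unless the algorithm stops sooner, its
index after $p-\nu$ steps is at least
\[
  \sum_{i=1}^{p-\nu}\gamma(b_i)\ \ge\ \Gamma(P)-\nu r\ \ge\ k-\nu r .
\]
Whenever the index falls short of $k$ by $D>0$, submodularity shows that some
sensor of $P$ gains at least $\lceil D/p\rceil$. Hence at most $\tau_p(\nu r)$
further steps are taken.

(b) Use \eqref{eq:family} with $m=p-\nu$ and $U=[\nu r]$, so that $n=pr$. If
$\nu=0$, the catalog $\{s(e_i,\emptyset):i\in[m]\}$ suffices. Assume
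$\nu\ge1$. For $i\in[p]$, put
\[
  v_i=(1,i,\dots,i^{m-1})^\top,\qquad X_i=\{a\in U:a\equiv i\!\!\pmod p\},
\]
and let $P=\{s(v_i,X_i):i\in[p]\}$.

\emph{Choice of the plant.} The $pr$ rows \eqref{eq:deriv} of these sensors,
for $0\le j<r$, form a square matrix. Its determinant is a polynomial in
$(\lambda,\delta)$. We show that it is nonzero at $\delta=0$ and
$\lambda_a=\lceil a/\nu\rceil$. At that point, a linear relation among the rows
is a tuple of polynomials $f_1,\dots,f_p$ of degree less than $r$ with
\[
  \sum_{i=1}^p f_i(z)v_i=0,\qquad f_i(\lambda_a)=0\quad\text{for all }a\in X_i .
\]
Fix $t\in[r]$. The $\nu$ consecutive integers $a$ with $\lambda_a=t$ lie in
distinct sets $X_i$, so at most $p-\nu=m$ of the numbers $f_i(t)$ are nonzero.
Any $m$ of the $v_i$ are independent, so all $f_i(t)$ vanish. Each $f_i$ thus
has $r$ roots and is zero.

We can therefore fix distinct rational $\lambda_a$ and a rational
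$\delta\neq0$ for which $\Gamma(P)=n$. The plant is controllable by
Lemma~\ref{lem:family}(a), and $\nu(P)=\nu$ by Lemma~\ref{lem:transfer}(c).

\emph{The greedy run.} Let $D_0=\nu r$. For $1\le j\le\tau_p(\nu r)$, let
$D_j=D_{j-1}-\lceil D_{j-1}/p\rceil$ and $Y_j=[D_{j-1}]\setminus[D_j]$. The
catalog consists of $P$, the sensors $s(e_i,\emptyset)$, and the sensors
$s(e_1,Y_j)$. Take $k=n$. Since $\Gamma(S)\le r|S|$ for all $S$, the interface
$P$ is optimal.

The algorithm may begin with the $m$ sensors $s(e_i,\emptyset)$, each of which
gains the maximum possible amount $r$. All the sets $X_i$ and $Y_j$ have at most
$\lceil\nu r/p\rceil\le r$ elements. By Lemma~\ref{lem:family}(c), the gain of a
sensor from then on is the number of new elements of $U$ that it covers. When
the uncovered set is $[D_{j-1}]$, no $X_i$ and no $Y_l$ covers more than
$\lceil D_{j-1}/p\rceil=|Y_j|$ new elements. So the algorithm may choose
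$s(e_1,Y_j)$ next. This run takes $m+\tau_p(\nu r)$ steps.
\end{proof}

Submodularity alone gives the bound $\tau_p(pr)$, which is the case $\nu=p-1$
of \eqref{eq:main}. At the other extreme, $\nu=0$, the bound is $p$. With
$\kappa=\nu r/p$, \eqref{eq:tau} gives
\begin{equation}\label{eq:ratio}
  \frac{|\Sg|}{p}\le
  \begin{cases}1+\kappa,&\kappa\le1,\\ 2+\ln\kappa,&\kappa\ge1.\end{cases}
\end{equation}
The redundancy of an optimal interface is not known in advance, but the theorem
yields a certificate that can be read off a single run.

\begin{corr}[\textbf{Optimality certificate}]\label{cor:cert}
Let $k=\Gamma(\Cat)=n$, and let $r$ be the largest relative degree in $\Cat$.
Then
\[
  \OPT\ \ge\ m+\Big\lceil\frac{|\Sg|-m}{r}\Big\rceil .
\]
In particular, $\OPT=m$ if and only if $|\Sg|=m$, and $\Sg$ is optimal whenever
$|\Sg|\le m+1$.
\end{corr}

\begin{proof}
By Lemma~\ref{lem:transfer}(c), an optimal interface has redundancy
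$\OPT-m\ge0$. By \eqref{eq:tau} and \eqref{eq:main}, $|\Sg|\le m+r(\OPT-m)$.
\end{proof}

An interface with $m$ displays and index $n$ is a flat output of the plant
\cite{Fliess}. The greedy algorithm finds such an interface whenever the catalog
contains one.

\subsection{A lower bound for all polynomial-time algorithms}

The dependence on $\kappa$ in \eqref{eq:ratio} is not special to greedy
selection. It persists however small the fraction of redundant displays is.

\begin{thm}[\textbf{Fixed relative degree}]\label{thm:fixed}
There is an absolute constant $c$ with the following property. Fix integers
$\kappa\ge3$ and $q\ge2$. Consider the no-trust instances with a controllable
plant, all relative degrees equal to $r=q\kappa$, and an optimal interface of
redundancy $\OPT/q$. On this class the greedy algorithm has ratio $2+\ln\kappa$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio
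$\ln\kappa-c\ln\ln\kappa$.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:ratio}. For the lower bound, take a set cover
instance with sets of size at most $\kappa$. By trying every value and keeping
the best cover found, we may assume that its optimum $\nu$ is known. Let
$(U,\F)$ consist of $q$ disjoint copies of it, so that $(U,\F)$ has optimum
$p=q\nu$.

Put $m=p-\nu$, and split $\R^m$ into $\nu$ coordinate blocks of dimension $q-1$.
In each block take the coordinate vectors and the negative of their sum. This
gives vectors $v_1,\dots,v_p$. Use \eqref{eq:family} with distinct integers
$\lambda_a$ and the catalog $\{s(v_i,X):i\in[p],\ X\in\F\}$.

Let $X_1,\dots,X_p$ be a cover, let $P=\{s(v_i,X_i):i\in[p]\}$, and first take
$\delta=0$. The $q$ sensors of $P$ in one block sum to $\sum_aw_a\eta_a$, where
$w_a\ne0$ exactly on the union of their $q$ sets. This union has at most $r$
elements, and $\T(P)$ contains $\sum_aw_a\lambda_a^j\eta_a$ for $0\le j<r$. By
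the Vandermonde determinant, $\T(P)$ contains each $\eta_a$ in the union. Hence
it contains every $\eta_a$, and then every $v_i^\top y^{(j)}$ with $j<r$. So
$\Gamma(P)=n$.

Now set $\delta=\delta_0$ as in Lemma~\ref{lem:family}(d). The plant is
controllable and $\Gamma(P)=n$. By Lemma~\ref{lem:family}(b), $P$ is optimal,
and by Lemma~\ref{lem:transfer}(c) its redundancy is $\nu=p/q$. A feasible
interface of size at most $\alpha p$ gives a cover of one of the $q$ copies by
at most $\alpha\nu$ sets. Fact~\ref{fact:trevisan} completes the proof.
\end{proof}

\section{One redundant display in a swing network}\label{sec:swing}

A \emph{swing network} is a connected undirected graph on $N$ nodes, with
positive rational edge weights and $m\ge1$ actuated nodes. Its dynamics are
\begin{equation}
  \ddot\theta+\beta\dot\theta=-L\theta+B_0u ,
\end{equation}
where $L$ is the weighted Laplacian, the columns of $B_0$ are the coordinate
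vectors of the actuated nodes, and $\beta\ge0$ is any fixed rational damping
constant. The catalog consists of all $N$ phases $\theta_i$, which we identify
with the nodes. Up to scaling, this is the homogeneous generator model of
\cite[Sec.~5]{Vinod}. Let $d_i$ be the number of edges on a shortest path from
$i$ to an actuated node.

\begin{lem}\label{lem:swing}
In a swing network, $\gamma(\theta_i)=2d_i+2$ and $\Gamma(S)=2\dim V(S)$, where
\[
  V(S)=\spn\{L^je_i: i\in S,\ 0\le j\le d_i\}.
\]
\end{lem}

The proof is in Appendix~\ref{app:swing}. In particular $\Gamma(\Cat)=n=2N$, and
$S$ is feasible under no trust if and only if $V(S)=\R^N$.

\begin{thm}[\textbf{Threshold at the number of inputs}]\label{thm:swing}
Consider swing networks under no trust.
\begin{enumerate}
\item[(a)] At least $m$ displays are needed. The greedy algorithm decides in
  polynomial time whether $m$ suffice, and finds them if so.
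\item[(b)] Deciding whether $m+1$ displays suffice is NP-complete.
\item[(c)] Let $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no
  polynomial-time algorithm has ratio $(1-\varepsilon)\ln n$ on the networks
  with $\OPT=m+1$.
\end{enumerate}
\end{thm}

Part (a) is Corollary~\ref{cor:cert}. For the rest, we will prescribe some
eigenvectors of $L$, and we must choose the others so that they are visible to
exponentially many candidate interfaces at once. Lemma~2.3 of \cite{Olshevsky}
makes an orthogonal basis visible to one fixed coordinate. The following lemma,
proved in Appendix~\ref{app:basis}, does so for all short integer vectors.

\begin{lem}\label{lem:basis}
Given a rational basis of a subspace $W'$ and an integer $M\ge1$, we can compute
in polynomial time a rational orthogonal basis of $W'$ with the following
property. If an integer vector $y$ with $\|y\|_1\le M$ is not orthogonal to
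$W'$, then it is not orthogonal to any vector of this basis.
\end{lem}

\begin{prop}[\textbf{Reduction from set cover}]\label{prop:red}
Given a set cover instance $(U,\F)$ of size $\sigma=\sum_{X\in\F}|X|$ and an
integer $m\ge1$, we can construct, in time polynomial in $\sigma$ and $m$, a
swing network with $m$ inputs and $n\le12m^2\sigma$ such that, under no trust:
\begin{enumerate}
\item[(a)] every feasible interface $S$ has $|S|\ge m+1$, and yields in
  polynomial time a cover by at most $|S|$ sets;
\item[(b)] if $U$ has a cover by at most $m$ sets, then $\OPT=m+1$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The graph.} For $X\in\F$, let $h_X\le2|X|$ be the least power of two
greater than $|X|$. The \emph{core} consists of a hub $o$ and, for each
$i\in[m]$ and $X\in\F$, a block $(i,X)$ of $h_X$ nodes. The first node of a
block is its \emph{leader}. Let $K$ be the number of core nodes, so
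$m<K\le3m\sigma$. The core is a complete graph, with weights chosen below.

For each $i\in[m]$, add a path $t_{i,1},\dots,t_{i,K}$ with unit weights, and
actuate $t_{i,K}$. Join $t_{i,1}$ with weight $1$ to every node of every block
$(i,X)$, and with weight $1/m$ to the hub. Then $N=(m+1)K$ and
$n\le12m^2\sigma$. Core nodes are at distance $K$ from the actuated set, and all
other nodes are closer.

Let $Q\in\R^{K\times m}$ hold the weights between the core and
$t_{1,1},\dots,t_{m,1}$. It has rank $m$, and $Q\one=\one$. Hence
$W=\ker Q^\top$ has dimension $K-m$ and is orthogonal to $\one$. We extend
vectors on the core by zero to all of the graph.

\emph{The modes.} The Sylvester--Hadamard matrix of order $h_X$ has orthogonal
$\pm1$ rows, and its first row and first column consist of ones. Assign distinct
rows, other than the first, to the elements of $X$. For $a\in U$, let $x_a$
equal the row assigned to $a$ on each block $(i,X)$ with $a\in X$, and zero
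elsewhere. The vectors $x_a$ are nonzero and mutually orthogonal. They vanish at
the hub and sum to zero on each block, so they lie in $W$.

Let $W'$ be their orthogonal complement in $W$, and apply
Lemma~\ref{lem:basis} with $M=2m$. Together with the $x_a$, this gives an
orthogonal basis $q_1,\dots,q_{K-m}$ of $W$. Put
\[
  \Delta=\sum_{j=1}^{K-m}\frac jK\,\frac{q_jq_j^\top}{q_j^\top q_j},
\]
and give the edge between core nodes $b,b'$ the weight $1-\Delta_{bb'}$. These
weights are positive, because $\|\Delta\|_2<1$. Since $\Delta\one=0$ and
$Q\one=\one$, the core block of $L$ is $(K+1)I-\one\one^\top+\Delta$. Using
$\one^\top q_j=0$ and $Q^\top q_j=0$, we obtain
\begin{equation}\label{eq:eigen}
  Lq_j=\Big(K+1+\frac jK\Big)q_j\qquad\text{in }\R^N .
\end{equation}

\emph{Proof of (a).} If $|S|\le m$, then $\dim V(S)\le m(K+1)<N$. Next, each
$x_a$ is an eigenvector of the symmetric matrix $L$. If it vanishes on $S$, it
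is orthogonal to $V(S)$. So a feasible $S$ meets, for every $a\in U$, a block
$(i,X)$ with $a\in X$. The sets $X$ of the blocks that $S$ meets form a cover.

\emph{Proof of (b).} Let $X_1,\dots,X_m$ be a cover, with repetitions allowed.
Let $l_i$ be the leader of block $(i,X_i)$, and put
\[
  S=\{o,l_1,\dots,l_m\},\qquad y=me_o-\sum_{i=1}^me_{l_i}.
\]
Then $Q^\top y=0$, so $y\in W$. For each $a\in U$ we have
$y^\top x_a=-|\{i:a\in X_i\}|\ne0$. Because $y$ is nonzero at the hub, it is not
in the span of the $x_a$, and so it is not orthogonal to $W'$. As
$\|y\|_1=2m$, Lemma~\ref{lem:basis} now gives $y^\top q_j\neq0$ for every $j$.

The eigenvalues in \eqref{eq:eigen} are distinct. Hence $y,Ly,\dots,L^Ky$, which
all lie in $V(S)$, span $W$. Since $Q^\top e_{l_i}=e_i$, the space $W$ and the
vectors $e_{l_i}$ together span all vectors supported on the core.

It remains to recover the paths. For $j\in[K]$, the vector $L^je_{l_i}\in V(S)$
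is supported on the core, the nodes $t_{i',j'}$ with $j'<j$, and the node
$t_{i,j}$. Its entry at $t_{i,j}$ is $(-1)^j$. By induction on $j$, $V(S)$
contains the coordinate vector of every $t_{i,j}$. Thus $V(S)=\R^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swing}(b) and (c)]
(b) Feasibility is a rank computation, so the problem is in NP. To decide
whether an instance has a cover by $j\le|U|$ sets, apply
Proposition~\ref{prop:red} to two disjoint copies of it, with $m=2j$. If such a
cover exists, then $m+1$ displays suffice. Conversely, $m+1$ displays give a
cover of both copies by $2j+1$ sets, and one copy uses at most $j$ of them.

(c) Suppose that such an algorithm exists. Given $(U,\F)$ of size $\sigma$,
return the smallest cover found by three procedures: exhaustive search over
fewer than $8/\varepsilon$ sets; greedy set cover; and the supposed algorithm,
run on the networks of Proposition~\ref{prop:red} for all $m\in[|U|]$. Let
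$\mu$ be the optimum of $(U,\F)$.

If $\mu<8/\varepsilon$, the first procedure is optimal. If
$\mu>\sigma^{\varepsilon/8}$, the second uses at most $\tau_\mu(|U|)$ sets, so
by \eqref{eq:tau} its ratio is at most $2+(1-\varepsilon/8)\ln\sigma$. In the
remaining case, the third procedure with $m=\mu$ has ratio at most
\[
  (1-\varepsilon)\Big(1+\frac\varepsilon8\Big)
  \Big(\Big(1+\frac\varepsilon4\Big)\ln\sigma+\ln12\Big)
  \ \le\ \Big(1-\frac\varepsilon2\Big)\ln\sigma+3 .
\]
For all large $\sigma$, the ratio is therefore at most
$(1-\varepsilon/9)\ln\sigma$. By Fact~\ref{fact:ds},
$\mathrm{P}=\mathrm{NP}$.
\end{proof}

These networks have long paths and carefully chosen weights, and their modes in
$W$ are uncontrollable. We make no claim about generic weights. For general LTI
plants, controllability does not help. Take the construction of
Theorem~\ref{thm:fixed} with one copy of the instance, one block of $m+1$
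vectors, and $r=|U|$. It gives a controllable plant with $n=(m+1)|U|$ and
properties (a) and (b) of Proposition~\ref{prop:red}, so the proof above applies
to it.

\section{User-interface design under high and moderate trust}\label{sec:task}

By Lemma~\ref{lem:transfer}(b), every feasible $S$ has
$|S|\ge\rho(S)\ge\rho(\Stask)$. Hence, at every trust level,
\begin{equation}\label{eq:task}
  \OPT\ \ge\ |\Stask|-\nu(\Stask).
\end{equation}

\subsection{High trust: $k\le\Gamma(\Stask)$}

\begin{thm}[\textbf{High trust}]\label{thm:high}
Under high trust, $\Stask$ is feasible and has at most $\OPT+\nu(\Stask)$
sensors, so it is optimal if it is trackable. When $\nu(\Stask)=1$, deciding
whether $\OPT<|\Stask|$ is NP-complete, even if all relative degrees are at most
two.
\end{thm}

\begin{proof}
The first claim follows from \eqref{eq:task}, and membership in NP is a rank
computation. We reduce from Partition (Fact~\ref{fact:karp}), with positive
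integers $a_1,\dots,a_m$ and $m\ge3$. The plant is $\ddot y_i=u_i$ for $i<m$,
together with $w^{(3)}=u_m$. In $\R^{m-1}$, let $v_i=e_i$ for $i<m$ and
$v_m=-\one$. Take $k=1$ and
\[
  \Stask=\{\dot y_1,\dots,\dot y_{m-1},\ \ddot w,\ \ddot w+\dot w\},\qquad
  s_i^\pm=v_i^\top y+(2\pm1)\dot w\pm a_iw\quad(i\in[m]).
\]
The catalog consists of these sensors. The task sensors have relative degree
one, and the $s_i^\pm$ have relative degree two. After right multiplication by
$\operatorname{diag}(z^2,\dots,z^2,z^3)$, their transfer rows are
\[
  (zv_i^\top,0)\ \ (i<m),\qquad(0,z^2),\qquad(0,z^2+z),\qquad
  (v_i^\top,\ell_i^\pm),\quad\text{where }\ell_i^\pm=(2\pm1)z\pm a_i .
\]
So $|\Stask|=m+1$ and $\nu(\Stask)=1$.

Suppose that some choice of signs gives $\sum_i\pm a_i=0$. The corresponding $m$
sensors sum to a positive multiple of $\dot w$. Their derivatives then give
$\ddot w$ and every $\dot y_i$, so they form a feasible interface.

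Conversely, let $S$ be feasible with $|S|\le m$. Then $|S|=\rho(S)=m$. Since
$\dot w\in\T(S)$, \eqref{eq:shift} expresses $(0,z)$ as a polynomial combination
of the rows of $S$. Let $C\subseteq S$ be the sensors with nonzero coefficients.
The first components of the $m$ rows have rank $m-1$ over $\R(z)$. They satisfy
only one linear relation up to scale, so the first components in $C$ form a
minimal dependent set.

The set $C$ is not a single sensor, since $z$ is not a multiple of a quadratic.
The only relation among the $v_i$ is $\sum_iv_i=0$. So $C$ consists either of
two sensors with the same index $i$, or of one sensor for each index $i\in[m]$.
For some polynomial $f$, their contributions to the first component are
$fv_i^\top,-fv_i^\top$ in the first case, and $fv_1^\top,\dots,fv_m^\top$ in the
second. If $C$ contains a task sensor, then $z$ divides $f$.

In both cases $C$ contains some $s_i^\pm$. The last component therefore reads
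$z=\pm fg$, where $g$ is either $\ell_i^+-\ell_i^-=2z+2a_i$ or a nonempty sum of
polynomials $\ell_i^\pm$. Thus $g$ has degree one, $f$ is a nonzero constant,
and $g(0)=0$. It follows that $C$ contains no task sensor, that the second case
holds, and that the signs in $C$ satisfy $\sum_i\pm a_i=0$.
\end{proof}

\subsection{Moderate trust: $\Gamma(\Stask)<k<\Gamma(\Cat)$}

The interface $\Stask\cup\Sg$ is always feasible. If an optimal interface has
size $p$, redundancy $\nu$ and relative degrees at most $r$, then
$\rho(\Stask)\le p-\nu$, and Theorem~\ref{thm:greedy}(a) gives
\begin{equation}\label{eq:moderate}
  |\Stask\cup\Sg|\ \le\ 2(p-\nu)+\nu(\Stask)+\tau_p(\nu r).
\end{equation}
This method treats the two constraints separately. In the absence of redundancy,
its ratio cannot be improved. The proof encodes label cover in a linear span, an
idea that goes back to \cite{ABSS}.

\begin{thm}[\textbf{Moderate trust}]\label{thm:moderate}
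Consider the moderate-trust instances in which $\Stask$ and some optimal
interface are trackable. On this class, returning $\Stask\cup\Sg$ has ratio $2$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio
$2-\varepsilon$ for any fixed $\varepsilon>0$.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:moderate}. Fix an integer $t\ge2$ with
$(2t-2)/(t+2)>2-\varepsilon$. Take a label cover instance from
Fact~\ref{fact:lc} with $\zeta=1/(4t^5)$. We may assume that $|\Sigma|\ge2$, no
relation is empty, and no vertex is isolated. Let $b_v$ be the degree of vertex
$v$. Then replace each edge by $t$ parallel copies, and let $E$ be the resulting
edge set. With $d=|E|$, we have $\sum_vb_v=2d/t$.

\emph{The instance.} Let $\R^m$ be the direct sum of $\R^E$ and one block
$\R^{b_v}$ for each vertex-label pair $(v,\alpha)$. Define two kinds of vectors.
\begin{itemize}
\item For each edge $f=vv'$ and each $(\alpha,\alpha')\in\pi_f$, an \emph{edge
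  vector} equals $e_f$ plus one component in block $(v,\alpha)$ and one in block
  $(v',\alpha')$.
\item For each block $(v,\alpha)$, there are $b_v$ \emph{filler vectors}
  supported in that block.
\end{itemize}
All nonzero components in block $(v,\alpha)$ are chosen of the form
$(1,j,\dots,j^{b_v-1})$, with a different integer $j$ for each vector. So any
$b_v$ of them are independent.

The plant is $y^{(t)}=u\in\R^m$. The catalog contains the sensor $g^\top y$, of
relative degree $t$, for each edge or filler vector $g$. It also contains the
$d$ task sensors $y_f^{(t-1)}$, $f\in E$, which have relative degree one and
form a trackable set. Put $p=d+2d/t$ and $k=tp$. Then
$\Gamma(\Stask)=d<k<tm=\Gamma(\Cat)$.

\emph{Satisfiable case.} Take the $d$ edge vectors of a satisfying labeling, and
the filler vectors of the blocks that it uses. These $p$ vectors are
independent, and their span contains $\R^E$. Their sensors form a feasible,
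trackable interface. It is optimal, since $\Gamma(S)\le t|S|$ for all $S$.

\emph{Unsatisfiable case.} Suppose that no labeling satisfies more than
$\zeta d$ edges. We show that every feasible $S$ has $|S|\ge(2-2/t)d$, and we
may assume $|S|\le2d$. Let $F\subseteq E$ index the task sensors in $S$, and let
$H$ be the set of vectors of its other sensors. The trust constraint gives
$t|H|+d\ge tp$, so $|H|\ge d$. The awareness constraint, read in the coordinates
$y^{(t-1)}$, gives
\begin{equation}\label{eq:split}
  \R^E=(\R^E\cap\spn H)+\R^F .
\end{equation}

Let $\Lambda_v$ be the set of labels $\alpha$ such that more than $b_v$ vectors
of $H$ are nonzero in block $(v,\alpha)$. Call an edge $f=vv'$ \emph{active} if
$\pi_f$ meets $\Lambda_v\times\Lambda_{v'}$. Consider a linear combination of
$H$ that lies in $\R^E$. By independence within blocks, it gives coefficient
zero to every vector that is nonzero in a block $(v,\alpha)$ with
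$\alpha\notin\Lambda_v$. So it is supported on active edges. By
\eqref{eq:split}, $F$ contains every edge that is not active.

Each vector meets at most two blocks, so $\sum_vb_v|\Lambda_v|\le2|H|\le4d$.
Hence
\[
  \sum_{vv'\in E}\big(|\Lambda_v|+|\Lambda_{v'}|\big)\le4td ,
\]
and at most $d/t$ edges have $|\Lambda_v|+|\Lambda_{v'}|>4t^2$. Label each
vertex independently and uniformly from $\Lambda_v$, or arbitrarily if
$\Lambda_v$ is empty. Every other active edge is satisfied with probability at
least $1/(4t^4)$, so there are at most $4t^4\zeta d=d/t$ of them. Thus
$|F|\ge d-2d/t$, and
\[
  |S|=|H|+|F|\ \ge\ \Big(2-\frac2t\Big)d=\frac{2t-2}{t+2}\,p>(2-\varepsilon)p .
\]
An algorithm with ratio $2-\varepsilon$ would distinguish the two cases.
\end{proof}

Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Trust & Redundancy & Polynomial time & Impossible unless $\mathrm{P}=\mathrm{NP}$ & Result\\
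\hline\hline
High & $\nu(\Stask)=0$ & optimal & -- & Thm.~\ref{thm:high}\\
High & $\nu(\Stask)=1$ & $\OPT+1$ & optimal & Thm.~\ref{thm:high}\\
\hline
Moderate & $\nu(\Stask)=\nu=0$ & ratio $2$ & ratio $2-\varepsilon$ & Thm.~\ref{thm:moderate}\\
\hline
None & $\nu=0$ & optimal & -- & Thm.~\ref{thm:greedy}\\
None & $\nu=1$ & ratio $1+\ln n$ \cite{Vinod} & ratio $(1-\varepsilon)\ln n$ & Thm.~\ref{thm:swing}\\
None & $\nu r/p=\kappa$ & ratio $2+\ln\kappa$ & ratio $\ln\kappa-c\ln\ln\kappa$ & Thms.~\ref{thm:greedy}, \ref{thm:fixed}\\
\hline
\end{tabular}
\caption{Bounds for \eqref{eq:design}. Here $p$, $\nu$ and $r$ are the size,
redundancy and largest relative degree of some optimal interface, and
$\kappa\ge3$ is a fixed integer.}
\label{tab:summary}
\end{table}

\section{Application: The IEEE 118-bus interfaces}\label{sec:app}

The reduced grid in \cite[Sec.~5]{Vinod} has $54$ generators, $54$ phase sensors
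and $n=108$. In its first three configurations, every generator is actuated.
Then $\rho(\Cat)=54=|\Cat|$ by Lemma~\ref{lem:transfer}(c), so every interface
is trackable. Theorem~\ref{thm:high} gives the optimal high-trust interface
$\Stask$ without any search.

In the fourth configuration, $m=27$. Under no trust, the greedy run reported in
\cite[Table~4]{Vinod} selects $28$ phases, with a guarantee of $4.99$. We have
not repeated that computation. Provided that its rank evaluations were correct,
Corollary~\ref{cor:cert} gives $\OPT=28$: had any $27$ phases been enough, the
greedy algorithm would have stopped at $27$. So the reported interface is
optimal. It also follows that no trackable interface serves a fully distrustful
operator in this configuration. The references supplied by such an operator must
satisfy at least one linear differential equation.

\section{Conclusion}\label{sec:conc}

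Redundancy determines how far the guarantees for trust-based interface design
can be improved. Under no trust, the greedy algorithm is exact when an optimal
interface is trackable, and \eqref{eq:main} is its exact worst case in general.
Unless $\mathrm{P}=\mathrm{NP}$, one redundant display already forces the ratio
$(1-o(1))\ln n$, even for swing dynamics with phase sensors. That reduction uses
relative degrees that grow with the instance, as \eqref{eq:ratio} shows it must.
We leave open whether $\OPT\le m+1$ can be decided in polynomial time under no
trust when the relative degrees are bounded, or when the weights of a swing
network are generic.

\appendix

\section{Hardness results used}\label{app:facts}

A \emph{set cover} instance is a finite set $U$ with a family $\F$ of nonempty
subsets whose union is $U$. The goal is to cover $U$ with the fewest members of
$\F$. Its size is $\sigma=\sum_{X\in\F}|X|$.

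\begin{fact}[\cite{Karp}]\label{fact:karp}
Deciding whether a set cover instance has a cover by a given number of sets is
NP-complete. So is Partition: given positive integers $a_1,\dots,a_m$ in binary,
decide whether $\sum_i\pm a_i=0$ for some choice of signs.
\end{fact}

\begin{fact}[{\cite[Cor.~1.5]{DS}}, building on \cite{Moshkovitz}]\label{fact:ds}
For every $\alpha>0$, it is NP-hard to approximate set cover within
$(1-\alpha)\ln\sigma$.
\end{fact}

In the underlying reduction, $|U|$ can be made an arbitrarily large fixed power
of $|\F|$. So this statement is the same whether size is measured by $\sigma$ or
by $|U|$.

\begin{fact}[\cite{Trevisan}]\label{fact:trevisan}
There is a constant $c$ such that, for every fixed $\kappa\ge3$, set cover with
sets of size at most $\kappa$ has no polynomial-time algorithm with ratio
$\ln\kappa-c\ln\ln\kappa$, unless $\mathrm{P}=\mathrm{NP}$.
\end{fact}

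A \emph{label cover} instance is a bipartite graph with a relation
$\pi_f\subseteq\Sigma\times\Sigma$ on each edge $f$. A labeling of the vertices
by $\Sigma$ satisfies $f$ if the labels of its ends form a pair in $\pi_f$.

\begin{fact}[\cite{ALMSS,Raz}]\label{fact:lc}
For every $\zeta>0$ there is a finite $\Sigma$ for which it is NP-hard to
distinguish instances in which some labeling satisfies every edge from those in
which no labeling satisfies more than a fraction $\zeta$ of the edges.
\end{fact}

\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

(a) We use the eigenvector test. Suppose that the row vector
$c=\sum_{j<r}c_j^\top y^{(j)}+\sum_aw_a\eta_a$ satisfies $cA=\mu c$ and $cB=0$.
Then $c_{r-1}=0$ and $c_{j-1}=\mu c_j$ for $1\le j<r$, so all $c_j$ vanish. The
coefficient of $y_1$ gives $\delta\sum_aw_a=0$. The equations
$\lambda_aw_a=\mu w_a$ allow at most one nonzero $w_a$. Hence $c=0$.

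(b) If $a$ is not covered, then $\eta_a$ appears in none of the rows
\eqref{eq:deriv} of $S$.

(c) The sensors $s(e_i,\emptyset)$ give all $mr$ coordinates $y_i^{(j)}$. Modulo
these, $s(v,X)$ gives the rows $\sum_{a\in X}\lambda_a^j\eta_a$ for $0\le j<r$.
As $|X|\le r$, they span $\{\eta_a:a\in X\}$.

(d) Each entry of each row \eqref{eq:deriv} has the form $c_0+c_1\delta$ with
integers $c_0,c_1$. Compute the largest value $H$ of $|c_0|+|c_1|$ over the
catalog, and put $\delta_0=1/(2\,n!\,H^n)$. Any $n\times n$ minor is an integer
polynomial in $\delta$, and the absolute values of its coefficients sum to at
most $n!\,H^n$. Its values at $0$ and $\delta_0$ therefore differ by at most
$1/2$. If the first is a nonzero integer, the second is nonzero. \qed

\section{Proof of Lemma~\ref{lem:swing}}\label{app:swing}

Use the state $(\theta,\dot\theta)$ and let $g(z)=-z^2-\beta z$. For a row
vector $c$ of length $N$, we have $(c,0)A=(0,c)$ and $(c,0)g(A)=(cL,0)$. So the
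sensor $s=(e_i^\top,0)$ satisfies
\[
  s\,g(A)^j=(e_i^\top L^j,0),\qquad s\,g(A)^jA=(0,e_i^\top L^j).
\]
The polynomials $g^j$ and $zg^j$ have degrees $2j$ and $2j+1$, so they can
replace the powers of $z$ in the definitions of $\gamma$ and $\T$. The first row
annihilates $B$, and the second gives $e_i^\top L^jB_0$. This is zero for
$j<d_i$. It is nonzero for $j=d_i$, because all shortest paths to a nearest
actuated node contribute with the same sign. Hence $\gamma(s)=2d_i+2$, and
$\T(S)$ is the direct sum of two copies of $V(S)$. \qed

\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

We may assume $W'\ne\{0\}$. Gram--Schmidt orthogonalization and scaling give, in
polynomial time, an orthogonal basis $w_1,\dots,w_h$ of $W'$ with integer
entries. Put $\omega_i=w_i^\top w_i$, $\Omega=\max_i\omega_i$, and
\[
  Z=3M\Omega^2+1,\qquad v=\sum_{i=1}^hZ^iw_i,\qquad
  w_j'=(v^\top v)\,w_j-2(v^\top w_j)\,v .
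\]
Up to a positive factor, $w_j'$ is the reflection of $w_j$ in $v^\perp$. As
$v\in W'$, the $w_j'$ form an orthogonal basis of $W'$. Their entries have
polynomial bit length.

Let $y$ be as in the lemma, and put $y_i=y^\top w_i$. These integers are not all
zero, and $|y_i|\le M\Omega$. We have $y^\top w_j'=\phi_j(Z)$, where
\[
  \phi_j(z)=y_j\sum_{i=1}^h\omega_iz^{2i}-2\omega_jz^j\sum_{i=1}^hy_iz^i .
\]
If $y_j=0$, then $\phi_j$ is nonzero because some $y_i$ is. If $y_j\neq0$, its
coefficient of $z^2$ is $\pm y_j\omega_1\ne0$. So $\phi_j$ is a nonzero integer
polynomial whose coefficients are at most $3M\Omega^2<Z$ in absolute value. A
nonzero integer root must divide its lowest nonzero coefficient. Hence
$\phi_j(Z)\ne0$. \qed

\begin{thebibliography}{99}

\bibitem{BM65}
R.~Brockett and M.~Mesarovi\'c, ``The reproducibility of multivariable
systems,'' \emph{J. Math. Anal. Appl.}, vol.~11, pp.~548--563, 1965.

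\bibitem{Vinod}
A.~Vinod, A.~Thorpe, P.~Olaniyi, T.~Summers, and M.~Oishi, ``Trust-based
user-interface design for human-automation systems,'' arXiv:2004.07176, version
of April 2020.

\bibitem{Wolsey}
L.~Wolsey, ``An analysis of the greedy algorithm for the submodular set covering
problem,'' \emph{Combinatorica}, vol.~2, no.~4, pp.~385--393, 1982.

\bibitem{Slavik}
P.~Slav\'ik, ``A tight analysis of the greedy algorithm for set cover,''
\emph{J. Algorithms}, vol.~25, no.~2, pp.~237--254, 1997.

\bibitem{DS}
I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in
\emph{Proc. ACM Symp. Theory of Computing}, 2014; arXiv:1305.1979.

\bibitem{Moshkovitz}
D.~Moshkovitz, ``The projection games conjecture and the NP-hardness of
$\ln n$-approximating set-cover,'' \emph{Theory of Computing}, vol.~11,
pp.~221--235, 2015.

\bibitem{Trevisan}
L.~Trevisan, ``Non-approximability results for optimization problems on bounded
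degree instances,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2001,
pp.~453--461.

\bibitem{Olshevsky}
A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control of
Network Syst.}, vol.~1, no.~3, pp.~249--258, 2014; numbering as in
arXiv:1304.3071.

\bibitem{Pequito}
S.~Pequito, G.~Ramos, S.~Kar, A.~P. Aguiar, and J.~Ramos, ``The robust minimal
controllability problem,'' \emph{Automatica}, vol.~82, pp.~261--268, 2017.

\bibitem{Survey}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~Fosson, C.~Murthy, M.~Nagahara,
A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent
trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{Jadbabaie}
A.~Jadbabaie, A.~Olshevsky, G.~Pappas, and V.~Tzoumas, ``Minimal reachability is
hard to approximate,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2,
pp.~783--789, 2019.

\bibitem{Dey}
P.~Dey, N.~Balachandran, and D.~Chatterjee, ``Efficient constrained sensor
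placement for observability of linear systems,'' arXiv:1711.08264, 2017.

\bibitem{Edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical
Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{Isidori}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\bibitem{Fliess}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of
non-linear systems: Introductory theory and examples,'' \emph{Int. J. Control},
vol.~61, no.~6, pp.~1327--1361, 1995.

\bibitem{ABSS}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate
optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput.
Syst. Sci.}, vol.~54, no.~2, pp.~317--331, 1997.

\bibitem{Karp}
R.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of
Computer Computations}. Plenum, 1972, pp.~85--103.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification
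and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3,
pp.~501--555, 1998.

\bibitem{Raz}
R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27,
no.~3, pp.~763--803, 1998.

\end{thebibliography}
\end{document}
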